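# A Short Proof of the Total Variation Error Bounds for Scalar-on-Image Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Zhu (2017) gave nonasymptotic bounds on the prediction error and the total variation (TV) error of the TV estimator in scalar-on-image regression. We derive both bounds from a single inequality for the random design. The proof needs no restricted isometry property, no cone constraints on wavelet coefficients, and no decomposition of the error into blocks. The weak-$\ell_1$ estimate for Haar coefficients, which the original argument quotes, is proved by a short recursion. The resulting theorem has weaker assumptions, a smaller sample size, and sharper bounds.

**Keywords:** Haar wavelet; Prediction; Scalar-on-image regression; Small-ball method; Total variation

## 1 Introduction

The purpose of this paper is to give a simple, self-contained proof of the main error bound of Wang and Zhu (2017, Theorem 2.1). Their result concerns $n$ independent observations $(X_i,Y_i)$ from the model

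$$Y=\langle X,\beta_0\rangle+\varepsilon, \tag{1}$$

where the predictor $X$ and the coefficient $\beta_0$ are $N\times N$ images. The Haar coefficients of $X$ are independent, and their variances decay like $j^{-2q}$ with $q>1/2$. The estimator has the least total variation among the images that fit the data.

The original proof, which is the only one we know, builds on Candès et al. (2006) and Needell and Ward (2013). It converts a cone constraint on the gradient of the error into two cone constraints on sorted Haar coefficients, cuts these coefficients into blocks, and applies the restricted isometry property (RIP) to the blocks. It imports the RIP theorem for sub-Gaussian matrices and the weak-$\ell_1$ theorem of Cohen et al. (1999).

We instead show that, with high probability, every image $\alpha$ satisfies

$$\{\mathbb E\langle X,\alpha\rangle^2\}^{1/2}\le C\Big\{\frac1n\sum_{i=1}^n\langle X_i,\alpha\rangle^2\Big\}^{1/2}+\frac{C}{n^{q+1/2}}\|\alpha\|_{TV}. \tag{2}$$

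Applied to the estimation error, (2) bounds the prediction error in terms of the TV error. Minimality of the estimator gives a bound in the opposite direction. Solving these two linear inequalities proves the theorem.

This scheme is familiar from the Lasso (Raskutti et al. 2010; Negahban et al. 2012), and Hütter and Rigollet (2016) used a related compatibility bound for TV denoising. We prove (2) by the small-ball method (Koltchinskii and Mendelson 2015; Mendelson 2015; Tropp 2015), which reduces it to a mean width estimate. For isotropic designs, mean widths were applied to TV recovery by Cai and Xu (2015), and the small-ball method by Krahmer et al. (2017). Our separate treatment of the largest variances follows Hinrichs et al. (2023). Their bounds for random sections of $\ell_p$-ellipsoids, sharpened by Guédon et al. (2026), are close relatives of (2), but involve $\ell_p$ norms of the coefficients rather than the weak-$\ell_1$ norm that total variation controls.

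We contribute two short steps that make this route elementary. First, the mean width is bounded one coordinate at a time by the arithmetic–geometric mean inequality. Second, the estimate of Cohen et al. (1999) is obtained by comparing each dyadic square with its heaviest child. Counting in trees of dyadic squares goes back to their paper, and following the heaviest child is a standard device (Sleator and Tarjan 1983), but we have not seen the resulting recursion elsewhere. Apart from elementary moment bounds, we quote only the textbook symmetrization, contraction, and bounded differences inequalities.

Section 2 gives the setting and the theorem. Section 3 discusses its scope. The Appendix contains the complete proof.

## 2 Linear scalar-on-image regression model

In model (1), let $N=2^J$ with $J\ge1$, and let $\varepsilon$ have mean zero and variance $\sigma^2$. Inner products and $\ell_p$ norms are taken entrywise.

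### 2.1 Total variation and the Haar basis

The discrete gradient $\nabla\beta$ attaches to pixel $(a,b)$ the two differences $\beta_{a+1,b}-\beta_{ab}$ and $\beta_{a,b+1}-\beta_{ab}$. A difference that would leave the grid is set to zero. As in Wang and Zhu (2017), $\|\beta\|_{TV}=\|\nabla\beta\|_1$. Each pixel enters at most four differences, so

$$\|\nabla\beta\|_2^2\le 8\|\beta\|_2^2. \tag{3}$$

A dyadic square of side $\ell\ge2$ has four *children* of side $\ell/2$. It carries three Haar functions, each equal to $1/\ell$ on two children, to $-1/\ell$ on the other two, and to zero outside the square. Together with the constant image $1/N$, these functions form an orthonormal basis $\{\phi_l\}$.

### 2.2 Estimation

Write $A_X\beta=(\langle X_i,\beta\rangle)_{i\le n}$ and $\mathbf Y=(Y_i)_{i\le n}$. The TV estimator $\hat\beta$ is any solution of

$$\text{minimize }\|\beta\|_{TV}\quad\text{subject to}\quad\|\mathbf Y-A_X\beta\|_2\le\lambda. \tag{4}$$

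We measure its error in the TV seminorm and in the prediction norm $\|\alpha\|_{X,2}=\{\mathbb E\langle X,\alpha\rangle^2\}^{1/2}$, where the expectation is over a new predictor only.

### 2.3 The error bound

Fix an integer $s\ge1$. Let $S$ be the positions of the $s$ entries of $\nabla\beta_0$ that are largest in absolute value, and put

$$\tau_s=\|(\nabla\beta_0)_{S^c}\|_1,\qquad \mathcal K=\{l:(\nabla\phi_l)_S\ne0\},\qquad k=6sJ.$$

Thus $\tau_s=\|\nabla\beta_0-(\nabla\beta_0)_s\|_1$ is the error of the best $s$-sparse approximation to the gradient. A difference involves two pixels, and each pixel lies in the supports of $3J$ nonconstant Haar functions. Hence $|\mathcal K|\le k$, as observed by Needell and Ward (2013).

The assumptions of Wang and Zhu are the following.

**A1** The error is sub-Gaussian: $\mathbb E\exp\{\varepsilon^2/(L\sigma)^2\}\le2$ for a constant $L$. If $\sigma=0$, this means $\varepsilon=0$.

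**A2** $X=\sum_l\rho_l^{1/2}\xi_l\phi_l$, where the $\rho_l$ are positive constants and the $\xi_l$ are i.i.d. sub-Gaussian variables with mean zero and variance one.

**A3** There are $q>1/2$ and $c_1,c_2>0$ with the following property. For any image $\beta$, when the basis is listed in decreasing order of $|\langle\beta,\phi_l\rangle|$, the corresponding variances satisfy $c_1j^{-2q}\le\rho_{(j)}\le c_2j^{-2q}$ for all $j$.

By A2, $\|\alpha\|_{X,2}^2=\sum_l\rho_l\langle\alpha,\phi_l\rangle^2$. In place of A3 we need only a weaker condition.

**A3′** There are $q>1/2$ and $c_1,c_2>0$ such that the $j$th largest variance is at most $c_2j^{-2q}$ for all $j$, and $\rho_l\ge c_1k^{-2q}$ for all $l\in\mathcal K$.

A3 implies the first half of A3′ when applied to any one image, and the second half when applied to $\beta=\phi_l$.

Below, $C$ and $c$ are positive constants that may change from line to line. They depend only on $q,c_1,c_2,L$, and $\mathbb E\xi_1^6$. We write $\operatorname{Log}x=\max(1,\log x)$.

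**Theorem 2.1.** *Assume A1, A2, and either A3 or A3′. Let $\lambda=L\sigma\sqrt n$. If $n\ge Cs\log N$, then with probability at least $1-2e^{-cn}$ every solution of (4) satisfies*

$$\|\hat\beta-\beta_0\|_{X,2}\le C\Big\{\sigma+\frac{\tau_s}{n^{q+1/2}}\Big\},\qquad \|\hat\beta-\beta_0\|_{TV}\le C\big\{\sqrt s\,(s\log N)^q\sigma+\tau_s\big\}. \tag{5}$$

*In particular, if $n\ge Cs^{2q+1}\operatorname{Log}(N^2/s^{2q+1})$, then with the same probability*

$$\|\hat\beta-\beta_0\|_{X,2}\le C\Big\{\sigma+\frac{\tau_s}{(s\log N)^{q+1/2}}\Big\} \tag{6}$$

*and*

$$\|\hat\beta-\beta_0\|_{TV}\le C\operatorname{Log}\Big(\frac{N^2}{s}\Big)\big\{(s\log N)^{q+1/2}\sigma+\tau_s\big\}. \tag{7}$$

The second assertion is Theorem 2.1 of Wang and Zhu (2017), without its hypothesis on the RIP constant. The factor $\sigma$ in $\lambda$ is explicit in their proof, and any sufficiently large $L$ is allowed.

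**Remark 2.1.** A3 is very restrictive. Each $\phi_l$ comes first for one image and last for another, so A3 forces $N^{4q}\le c_2/c_1$. Our proof does not use this fact. Indeed, A3′ can be met with $c_1=c_2=1$ for every $N$, $s$, and $\beta_0$: list $\mathcal K$ first and take $\rho_l=l^{-2q}$. The original proof applies A3 only to the image $\hat\beta-\beta_0$, and the Appendix covers that reading as well.

**Remark 2.2.** Writing $\operatorname{Log}$ for $\log$ loses no case of the original statement. Its TV bound has a positive right side only if $s<N^2$. Under A3, Remark 2.1 then bounds $\log(N^2/s)$ from below and $s\log N$ from above by positive constants. For the boundedly many $n<Cs\log N$, the probability claim is empty once $c$ is small enough.

**Remark 2.3.** The new argument also avoids two gaps in the original one. There, the RIP is applied to blocks with about $(s\log N)^{2q+1}$ entries, which is more than the stated sample size supports. In the step leading to the TV bound, it is also applied to a vector that need not be sparse.

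## 3 Conclusion

Both error bounds for the linear model follow from (2) and the minimality of the estimator. The argument shows that $s\log N$ observations suffice, up to a constant, and it removes the leading logarithm from the TV bound. It uses only six moments of the $\xi_l$.

We have not treated the extension to generalized linear models in Theorem 3.1 of Wang and Zhu (2017), whose statement needs modification. It asserts that the scalar coefficients satisfy $\|\hat\theta-\theta_0\|_2\le Cn^{-1/2}$ with exponentially small failure probability. Take Gaussian responses, $\beta_0=0$, and an intercept $\theta_0=0$ as the only scalar term. Then $\hat\theta=\bar Y-\langle\bar X,\hat\beta\rangle$, and $\hat\beta$ depends only on the $X_i$ and the $Y_i-\bar Y$. So $\bar Y\sim N(0,\sigma^2/n)$ is independent of the second term, and the failure probability stays bounded away from zero.

## 4 Appendix

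We first deduce the theorem from inequality (2), which is Lemma 4.1. That lemma uses the Haar estimate in Lemma 4.2. Throughout, $h_l=\langle\alpha,\phi_l\rangle$ denotes the Haar coefficients of an image $\alpha$.

### 4.1 Proof of Theorem 2.1

By A1 and Markov's inequality, $\mathbb P(\sum_i\varepsilon_i^2>\lambda^2)\le(2/e)^n$. So, with probability at least $1-2e^{-cn}$, the image $\beta_0$ is feasible in (4) and the conclusion of Lemma 4.1 holds. We work on this event and put

$$\alpha=\hat\beta-\beta_0,\qquad R=\|\alpha\|_{X,2},\qquad V=\|\alpha\|_{TV}.$$

Both $\hat\beta$ and $\beta_0$ are feasible, so $\|A_X\alpha\|_2\le2\lambda$. Lemma 4.1 gives the first linear inequality,

$$R\le 2C_1L\sigma+C_1n^{-q-1/2}V. \tag{8}$$

For the second, note that A3′ gives

$$\sum_{l\in\mathcal K}h_l^2\le c_1^{-1}k^{2q}R^2. \tag{9}$$

(Inequality (9) also holds if A3 is assumed only for $\alpha$. Its left side is at most the sum of the $k$ largest $h_l^2$, and the corresponding variances are then at least $c_1k^{-2q}$. No other step uses a lower bound on the variances.)

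Only the $\phi_l$ with $l\in\mathcal K$ contribute to $(\nabla\alpha)_S$. By the Cauchy–Schwarz inequality, (3), and (9),

$$\|(\nabla\alpha)_S\|_1\le\sqrt s\,\Big\|\nabla\sum_{l\in\mathcal K}h_l\phi_l\Big\|_2\le\kappa R,\qquad\text{where }\kappa=(8s/c_1)^{1/2}k^q.$$

Minimality of $\hat\beta$ and the triangle inequality give

$$\|(\nabla\beta_0)_S\|_1+\tau_s\ge\|\nabla\hat\beta\|_1\ge\|(\nabla\beta_0)_S\|_1-\|(\nabla\alpha)_S\|_1+\|(\nabla\alpha)_{S^c}\|_1-\tau_s.$$

Therefore

$$V\le2\|(\nabla\alpha)_S\|_1+2\tau_s\le2\kappa R+2\tau_s. \tag{10}$$

Since $\kappa$ is at most a constant times $(s\log N)^{q+1/2}$, the condition $n\ge Cs\log N$ with $C$ large ensures $4C_1\kappa\le n^{q+1/2}$. Substituting each of (8) and (10) into the other yields

$$R\le4C_1\big(L\sigma+n^{-q-1/2}\tau_s\big),\qquad V\le8C_1L\kappa\sigma+4\tau_s.$$

This proves (5).

For the second assertion, let $t=s^{2q+1}\ge s^2$. If $t\le N$, then $\operatorname{Log}(N^2/t)\ge\log N$. If $t>N$, then $t\ge s\sqrt N\ge s\log N$. In both cases $t\operatorname{Log}(N^2/t)\ge s\log N$. Hence (5) applies, and it implies (6) and (7). ∎

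**Lemma 4.1.** *Assume A2 and the first half of A3′. There is a constant $C_1$ such that, for $n\ge C_1$, with probability at least $1-e^{-cn}$,*

$$\|\alpha\|_{X,2}\le C_1\big\{n^{-1/2}\|A_X\alpha\|_2+n^{-q-1/2}\|\alpha\|_{TV}\big\}\quad\text{for all images }\alpha.$$

**Proof.** Let $m\ge1$ be an integer to be chosen, let $f(z)=\min(|z|,1)$, and define

$$T=\{\alpha:\|\alpha\|_{X,2}=1,\ \|\alpha\|_{TV}\le m^{q+1/2}\},$$

$$\Delta=\sup_{\alpha\in T}\Big\{\mathbb Ef(\langle X,\alpha\rangle)-\frac1n\sum_{i=1}^nf(\langle X_i,\alpha\rangle)\Big\}.$$

The function $f$ is 1-Lipschitz, vanishes at zero, and takes values in $[0,1]$. For any such function, the symmetrization and contraction inequalities and the bounded differences inequality (Boucheron et al. 2013, Section 11.3 and Theorem 6.2) give

$$\mathbb E\Delta\le\frac2n\,\mathbb E\sup_{\alpha\in T}\sum_{i=1}^ne_i\langle X_i,\alpha\rangle,\qquad\mathbb P(\Delta>\mathbb E\Delta+t)\le e^{-2nt^2}\quad(t>0). \tag{11}$$

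Here the $e_i$ are independent uniform signs, independent of the data.

*Step 1: a bound on $\mathbb E\Delta$.* Write $X_i=\sum_l\rho_l^{1/2}\xi_{il}\phi_l$ and $g_l=n^{-1/2}|\sum_ie_i\xi_{il}|$. Then $\mathbb Eg_l^2=1$. Averaging over the signs and using Jensen's inequality gives

$$\mathbb Eg_l^6\le15\,\mathbb E\Big(\frac1n\sum_i\xi_{il}^2\Big)^3\le15\,\mathbb E\xi_1^6.$$

For $\alpha\in T$, set

$$w_l=m^q\rho_l^{1/2},\qquad y_l=m^{1/2-q}|h_l|,\qquad x_l=w_ly_l.$$

Then $\sum_lx_l^2=m$ and $\sum_ie_i\langle X_i,\alpha\rangle\le(n/m)^{1/2}\sum_lg_lx_l$.

Let $H$ consist of the indices of the $m$ largest variances (all indices if $m\ge N^2$) and the index of the constant basis function. For $l\in H$ we use $g_lx_l\le x_l^2+g_l^2$. For $l\notin H$ we use

$$g_lx_l\le x_l^2+w_l^2(g_l^2+g_l^6)+\min(y_l^2,y_l^{2/3}). \tag{12}$$

To check (12), apply the weighted arithmetic–geometric mean inequality to each of the two factorizations

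$$g_lx_l=(w_l^2g_l^2)^{1/2}(y_l^2)^{1/2}=(w_l^2g_l^6)^{1/6}(x_l^2)^{1/3}(y_l^{2/3})^{1/2}.$$

By Lemma 4.2, the $j$th largest $y_l$ with $l\notin H$ is at most $Cm/j$. Hence

$$\sum_{l\notin H}\min(y_l^2,y_l^{2/3})\le\sum_{j\le m}(Cm/j)^{2/3}+\sum_{j>m}(Cm/j)^2\le Cm.$$

Summing over all coordinates gives

$$\sup_{\alpha\in T}\sum_lg_lx_l\le Cm+\sum_{l\in H}g_l^2+\sum_{l\notin H}w_l^2(g_l^2+g_l^6).$$

The right side has expectation at most $Cm$, because $|H|\le2m$ and

$$\sum_{l\notin H}w_l^2\le c_2m^{2q}\sum_{j>m}j^{-2q}\le\frac{c_2m}{2q-1}.$$

By (11), $\mathbb E\Delta\le C_0\sqrt{m/n}$ for a constant $C_0$.

*Step 2: the lower bound.* Let $\alpha\in T$ and $Z=\langle X,\alpha\rangle$. Then $\mathbb EZ^2=1$, and expanding the fourth power gives $\mathbb EZ^4\le3+\mathbb E\xi_1^4$. Since $Z^2=f(Z)\max(|Z|,Z^2)$ and $f^2\le f$, the Cauchy–Schwarz inequality gives $1\le\mathbb Ef(Z)\cdot\mathbb E(Z^2+Z^4)$. Thus $\mathbb Ef(Z)\ge p$, where $p=1/(4+\mathbb E\xi_1^4)$.

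Choose $m=\lfloor np^2/(16C_0^2)\rfloor$. For $n\ge C_1$ with $C_1$ large, we have $m\ge\max(1,cn)$ and $\mathbb E\Delta\le p/4$. By (11), $\Delta\le p/2$ with probability at least $1-e^{-np^2/8}$. On this event,

$$n^{-1/2}\|A_X\alpha\|_2\ge\frac1n\sum_{i=1}^nf(\langle X_i,\alpha\rangle)\ge\frac p2\qquad\text{for all }\alpha\in T.$$

For an arbitrary $\alpha\neq0$, either $\alpha/\|\alpha\|_{X,2}\in T$ or $\|\alpha\|_{X,2}<m^{-q-1/2}\|\alpha\|_{TV}$. The claimed inequality holds in both cases. ∎

**Lemma 4.2** (Cohen et al. 1999). *For any image $\alpha$, the $j$th largest $|h_l|$ among the nonconstant Haar functions is at most $C\|\alpha\|_{TV}/j$, where $C$ is an absolute constant.*

**Proof.** Put $V=\|\alpha\|_{TV}$. For a dyadic square $Q$, let $\alpha_Q$ be the average of $\alpha$ on $Q$, and call $\mu(Q)=\sum_{z\in Q}\|(\nabla\alpha)_z\|_1$ its *mass*. If two dyadic squares $B,B'$ of side $b$ share a side, then

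$$|\alpha_B-\alpha_{B'}|\le\{\mu(B)+\mu(B')\}/b. \tag{13}$$

Indeed, join each of the $b^2$ pixels of $B$ to its translate in $B'$ by a straight path, and note that each difference is used at most $b$ times.

For $Q$ of side $\ell\ge2$, fix a child $Q^*$ of largest mass. Let $\nu(Q)$ be the largest mass among the other three children, and set

$$d(Q)=\ell\max\{|\alpha_B-\alpha_{B'}|:B,B'\text{ are children of }Q\}.$$

The three Haar coefficients on $Q$ are at most $d(Q)/2$ in absolute value. It therefore suffices to show that $M(t)=\#\{Q:d(Q)>t\}$ is at most $CV/t$ for every $t>0$.

*Step 1: a recursion.* Let $\ell\ge4$ and $r=\max\{\nu(Q),\nu(Q^*)\}$. The fifteen grandchildren of $Q$ other than $Q^{**}=(Q^*)^*$ each have mass at most $r$. They form a $4\times4$ array with one cell removed, so they are connected through shared sides.

Subtract a constant from $\alpha$ so that one sibling of $Q^{**}$ has average zero. This changes neither $d$ nor $\mu$. By (13), the averages on two neighbors among the fifteen differ by at most $8r/\ell$. All fifteen averages are therefore at most $112r/\ell$ in absolute value. Consequently $d(Q)\le\ell|\alpha_{Q^{**}}|/4+224r$, while $d(Q^*)\ge\ell|\alpha_{Q^{**}}|/2$. This gives

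$$d(Q)\le\tfrac12d(Q^*)+224\max\{\nu(Q),\nu(Q^*)\}. \tag{14}$$

*Step 2: counting.* The dyadic squares of mass greater than $t$, if there are any, form a rooted tree. Its leaves are disjoint, so there are at most $V/t$ of them. A square with $\nu(Q)>t$ has at least two children in this tree, and a rooted tree has fewer such vertices than leaves. Hence

$$\#\{Q:\nu(Q)>t\}\le V/t. \tag{15}$$

Squares of side 2 are disjoint and satisfy $d(Q)\le2\mu(Q)$, so they contribute at most $2V/t$ to $M(t)$. For a larger square with $d(Q)>t$, (14) forces $d(Q^*)>3t/2$ or $\max\{\nu(Q),\nu(Q^*)\}>t/896$. The map $Q\mapsto Q^*$ is injective, so (15) gives

$$M(t)\le M(3t/2)+CV/t.$$

Since $M(t)=0$ for large $t$, iteration yields $M(t)\le(CV/t)\sum_{i\ge0}(2/3)^i=3CV/t$. ∎
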